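# Private Release of the Weighted Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrepancy-based adaptation from $m$ public source points to $n$ private target points uses the private data through a single function, which maps a reweighting of the source to its discrepancy from the target. We ask how accurately this entire function can be published, and how the answer depends on its minimum $s$, the mismatch that no reweighting removes.

For linear regression in high dimension, and $s$ above an explicit threshold that vanishes as $\varepsilon n$ grows, we determine the optimal uniform error up to constant factors. It is $\sqrt{\log m\log(1/\delta)}/(s\varepsilon n)$ under $(\varepsilon,\delta)$-differential privacy and $\sqrt{\log m/(s\varepsilon n)}$ under pure privacy. Thus, for mismatched domains, the discrepancy can be privately minimized at the dimension-free rate $\widetilde O(1/(\varepsilon n))$, where the known algorithms give $\widetilde O((\varepsilon n)^{-1/3})$ or $\widetilde O(m^{1/4}/\sqrt{\varepsilon n})$. Under approximate privacy, publishing the function costs no more than publishing one minimizer. Under pure privacy, minimization is strictly easier, with optimal error $(\log m/(\varepsilon n))^{2/3}/s$. Our algorithms add noise of the order of $s$ itself to a Gaussian sketch, and then cancel its effect by a resolvent correction.

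## 1 Introduction

A learner often holds labeled public data from one domain and must predict on another, for which only sensitive unlabeled data exists. Discrepancy minimization [MMR09, CM14] addresses this by reweighting the source sample. For linear predictors and the squared loss, the discrepancy of a reweighting is proportional to the spectral distance between two second-moment matrices.

Bassily, Mohri and Suresh [BMS22] introduced the private version of this problem. Their two algorithms return a reweighting with excess discrepancy $\widetilde O((\varepsilon n)^{-1/3})$ and $\widetilde O(m^{1/4}/\sqrt{\varepsilon n})$. A third finds an approximate stationary point of a single-stage objective that also includes the training loss. Each new regularizer, labeling or candidate source requires another run and more privacy budget. Later work on supervised adaptation [BCMM23] privatizes one value of the discrepancy.

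We study the release of the whole function, after which all of these choices are post-processing. We measure the error in terms of the minimum discrepancy $s$. This parameter is natural in adaptation, since it need not tend to zero when the domains differ. The optimal error turns out to *decrease* with $s$:

| | Releasing the function | Releasing a minimizer |
|---|---|---|
| $(\varepsilon,\delta)$-privacy | $\dfrac{\sqrt{\log m\,\log(1/\delta)}}{s\,\varepsilon n}$ | $\dfrac{\sqrt{\log m\,\log(1/\delta)}}{s\,\varepsilon n}$ |
| $(\varepsilon,0)$-privacy | $\sqrt{\dfrac{\log m}{s\,\varepsilon n}}$ | $\dfrac1s\left(\dfrac{\log m}{\varepsilon n}\right)^{2/3}$ |

The table applies when the dimension and $m$ are large, and $s$ is at least the level at which the entry equals $s$. For very small $\delta$, the optimal error is the smaller entry of each column. Corollary 4 gives the exact conditions.

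The function can of course be evaluated from a private covariance estimate. That approach has error of order $\sqrt{d\log(1/\delta)}/(\varepsilon n)$ in dimension $d$ [DTTZ14], or $d/(\varepsilon n)$ under pure privacy [dN25, dNM26], and it is vacuous in high dimension. Reweighting public data to answer a finite set of queries [LVS+21] has a guarantee that depends on the logarithm of their number, which here would be of order $d$. Other private measures of similarity to public data appear in [GKW23, BLM+24].

The closest algorithm is Nikolov's Johnson–Lindenstrauss mechanism [Nik23], which builds on the projection mechanism [NTZ13]. From it we take the idea of sketching before adding noise. Its error includes the norm of the noise, and our main technical result removes that term. Noiseless eigenvalue sketches of a single matrix were analyzed in [AN13, SW23]. Our correction is the classical formula for outlying eigenvalues [BBP05, BGN11, KY14], estimated from the observed spectrum as in [Nad14]. We prove a non-asymptotic version that holds uniformly over a continuum of indefinite matrices of unbounded rank, with no eigenvalue gap and for any bounded noise independent of the sketch.

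Section 2 fixes notation and Section 3 recalls the noise distributions. Section 4 analyzes the noisy sketch, and Section 5 turns it into release algorithms. Section 6 gives the consequences for adaptation, including the faster minimization algorithm under pure privacy. Section 7 gives the lower bounds. All proofs are in the appendix.

## 2 Preliminaries

We write $C$ and $c$ for positive absolute constants whose values may change between occurrences.

**Learning scenario:** The public sample is $S=((x_1,y_1),\dots,(x_m,y_m))$ and the private sample is $T=(\tilde x_1,\dots,\tilde x_n)$. All inputs lie in the unit Euclidean ball of $\mathbb R^d$, and no distributional assumption is made. The hypotheses are $x\mapsto w\cdot x$ with $\|w\|\le\Lambda$, and the loss is the squared loss.

**Matrix definitions:** $\mathbb S_D$ is the space of real symmetric $D\times D$ matrices. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(1)}$.

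**Discrepancy notions:** For $q$ in the probability simplex $\Delta_m$, let
$$M_0=\frac1n\sum_{j=1}^n\tilde x_j\tilde x_j^\top,\qquad M(q)=M_0-\sum_{i=1}^mq_ix_ix_i^\top,\qquad f(q)=\|M(q)\|\in[0,1].$$
The weighted discrepancy equals $4\Lambda^2f(q)$ [MMR09], so we work with $f$. The *mismatch* is $s^*=\min_{q\in\Delta_m}f(q)$.

**Differential privacy [DR14]:** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(T)\in O]\le e^\varepsilon\Pr[\mathcal A(T')\in O]+\delta$ for all events $O$ and all $T,T'$ differing in one point. We take $\varepsilon\in(0,1]$ and $\delta\in[0,1/4]$, with $\log(1/0)=\infty$.

**Rates:** For a failure probability $\beta\in(0,1/2]$, set
$$\Gamma=\log\frac{2m}{\beta},\qquad \zeta=\frac{\Gamma}{\varepsilon n},\qquad \tau=\frac{\sqrt{\Gamma\log(1/\delta)}}{\varepsilon n},\qquad \alpha(s)=\min\Big\{\sqrt{\frac\zeta s},\ \frac\tau s\Big\}.$$
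The fixed point of $\alpha$ is $s_0=\min\{\zeta^{1/3},\tau^{1/2}\}$. We write $\bar s=\max\{s^*,s_0\}$.

In statements about running time, semidefinite programming, eigendecomposition and sampling the noise are treated as exact primitives.

## 3 Background on private covariance release

The noise needed to release a $k\times k$ second-moment matrix has spectral norm of order $\nu(k)$, where $\nu$ and its inverse function $\kappa$ are
$$\nu(k)=\frac{\sqrt{k\min\{k,\log(1/\delta)\}}}{\varepsilon n},\qquad \kappa(s)=\max\Big\{s\varepsilon n,\ \frac{(s\varepsilon n)^2}{\log(1/\delta)}\Big\}.$$
Note that $\alpha(s)=\sqrt{\Gamma/\kappa(s)}$.

**Lemma 1** (after [DTTZ14, HT10, dN25]). *There is an absolute constant $C_0\ge1$ such that, for every $D\ge 1$, some random $N\in\mathbb S_D$ satisfies:*

1. *$A(T)+N$ is $(\varepsilon,\delta)$-private whenever changing one point of $T$ changes $A(T)\in\mathbb S_D$ by at most $2/n$ in nuclear norm;*
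2. *$\|N\|\le C_0\nu(D)$ with probability at least $1-e^{-D}$.*

Appendix A gives a proof in the symmetric form that we need.

Sketching to dimension $D$ will cost an error of order $\sqrt{\Gamma/D}$. If the noise is handled by the triangle inequality, the total is $\sqrt{\Gamma/D}+\nu(D)$, which is never below $s_0$. We will show that the second term can be dropped as long as it is at most a constant fraction of $f(q)$.

## 4 Discrepancy analysis and sketched approximation

### 4.1 Analysis

The ranges of all the matrices $M(q)$ are controlled by one symmetric convex set,
$$\mathcal W=\operatorname{conv}\big(\{M_0^{1/2}v:\|v\|\le1\}\cup\{\pm x_1,\dots,\pm x_m\}\big).$$
It lies in the unit ball. Since $\operatorname{Tr}M_0\le1$, its Gaussian width is at most $1+\sqrt{2\log(2m)}$. The set depends on private data and is used only in the analysis.

For $\gamma\in(0,1]$, call a linear map $\Phi$ a *$\gamma$-isometry* if
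$$\big|\|\Phi v\|^2-\|v\|^2\big|\le\gamma(\|v\|+\gamma)\qquad\text{for all }v\in\mathcal W.$$

**Lemma 2.** *Let $\Phi$ be a $\gamma$-isometry and let $B=\pm M(q)$ with $q\in\Delta_m$. Then $\|\Phi B\Phi^\top\|\le\|B\|+6\gamma$. If $\lambda_{\max}(B)=\|B\|$, then also $\lambda_{\max}(\Phi B\Phi^\top)\ge\|B\|-26\gamma$.*

### 4.2 Resolvent correction

Let $\Pi\in\mathbb R^{D\times d}$ have independent $\mathcal N(0,1/D)$ entries. Let $b>0$ and let $N\in\mathbb S_D$ be a fixed matrix with $\|N\|\le b$. The *noisy sketch* is $Y=A+N$, where
$$A=\frac1n\sum_{j=1}^n\frac{(\Pi\tilde x_j)(\Pi\tilde x_j)^\top}{\max\{1,\|\Pi\tilde x_j\|^2\}}.$$

Let $\xi_1,\dots,\xi_D$ be the eigenvalues of $Y$, clipped to $[-b,b]$. For $q\in\Delta_m$ and $z\ge2b$, define
$$Y(q)=Y-\sum_iq_i(\Pi x_i)(\Pi x_i)^\top,\qquad z_\pm(q)=\max\{2b,\lambda_{\max}(\pm Y(q))\},$$
$$\hat h_\pm(z)=\Big(\frac1D\sum_{j=1}^D\frac1{z\mp\xi_j}\Big)^{-1}.$$
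Our estimate, which uses only $(\Pi,Y,b)$ and the public points, is
$$\hat f(q)=\min\Big\{1,\ \max\big\{\hat h_+(z_+(q)),\ \hat h_-(z_-(q))\big\}\Big\}.\tag{1}$$

To explain it, put
$$h_\pm(z)=\frac{D}{\operatorname{Tr}(zI\mp N)^{-1}},\qquad R_\pm(z)=h_\pm(z)(zI\mp N)^{-1},\qquad \Phi_\pm(z)=R_\pm(z)^{1/2}\,\Pi.$$
Conjugating by $R_+(z)^{1/2}$ shows that
$$\Pi B\Pi^\top+N\preceq zI\quad\Longleftrightarrow\quad\Phi_+(z)B\,\Phi_+(z)^\top\preceq h_+(z)I.$$
So a noisy sketch behaves like a noiseless sketch by a different map. These maps are as accurate as $\Pi$ itself, up to a constant.

**Lemma 3.** *For a suitable $C$, let $\gamma=C\sqrt{\Gamma/D}$, and suppose $\gamma\le1$. With probability at least $1-\beta/2$, the map $\Pi$ and all the maps $\Phi_\pm(z)$, $z\ge2b$, are $\gamma$-isometries.*

**Theorem 1.** *For every fixed $N$ with $\|N\|\le b$, with probability at least $1-\beta$ over $\Pi$, all $q\in\Delta_m$ satisfy*
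$$f(q)-C\sqrt{\Gamma/D}\ \le\ \hat f(q)\ \le\ \max\{f(q),3b\}+C\sqrt{\Gamma/D}.$$

Wherever $f(q)\ge3b$, the error bound does not depend on the noise. The three results of this section are proved in Appendix B.

## 5 Private release algorithms

> **Algorithm 1: release at level $s$.**
> 1. Set $b=s/3$ and $D=\lfloor\kappa(b/C_0)\rfloor$. If $D=0$, return $\hat f\equiv0$.
> 2. Draw $\Pi$, and independently draw $N$ as in Lemma 1.
> 3. Publish $\Pi$ and $Y=A+N$. These define $\hat f$ through (1).

**Theorem 2.** *Algorithm 1 is $(\varepsilon,\delta)$-private. For every $S$ and $T$, with probability at least $1-\beta$, all $q\in\Delta_m$ satisfy*
$$f(q)-C\alpha(s)\ \le\ \hat f(q)\ \le\ \max\{f(q),s\}+C\alpha(s).$$

The mismatch need not be known, because the level can be chosen privately.

**Corollary 1.** *Let $\delta\le\beta$. There is an $(\varepsilon,\delta)$-private algorithm whose output satisfies, with probability at least $1-\beta$,*
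$$\sup_{q\in\Delta_m}|\hat f(q)-f(q)|\le C\alpha(\bar s).$$

Algorithm 1 never reads $S$. A curator can therefore run it at all dyadic levels before any source is chosen. Let $J=1+\lceil\log_2n\rceil$, and let $\tau',\zeta'$ be the values of $\tau,\zeta$ at $(\varepsilon/J,\delta/J,\beta/J)$.

**Corollary 2.** *There is an $(\varepsilon,\delta)$-private release, computed from $T$ alone, with the following property. For any $S$ chosen independently of the release's randomness, one can compute a function $U$ such that, with probability at least $1-\beta$, all $q\in\Delta_m$ satisfy*
$$f(q)\le U(q),\qquad U(q)^2\le f(q)^2+C\tau',\qquad U(q)^{3/2}\le f(q)^{3/2}+C\sqrt{\zeta'}.$$

In particular, approximate privacy allows the *squared* discrepancy to be released with uniform error $\widetilde O(1/(\varepsilon n))$, in any dimension and for any mismatch. The proofs are in Appendix C.

## 6 Two-stage and single-stage private adaptation algorithms

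Both objectives of [BMS22] have the form $\phi+4\Lambda^2f$ with $\phi$ public. In the two-stage method, $\phi$ is a multiple of $\|q\|^2$. In the single-stage method, $\phi(q,w)=\sum_iq_i(w\cdot x_i-y_i)^2$.

**Corollary 3.** *On the event of Corollary 1, simultaneously for all functions $\phi$, every $\eta$-approximate minimizer of $\phi+4\Lambda^2\hat f$ is an $(\eta+C\Lambda^2\alpha(\bar s))$-approximate minimizer of $\phi+4\Lambda^2f$. For the two-stage objective, a minimizer with $\eta\le4\Lambda^2/n$ can be found in polynomial time.*

When $s^*$ and $\varepsilon$ are constants, and $m$ and $1/\delta$ are polynomial in $n$, privacy costs $O(\Lambda^2\log n/n)$. This is of lower order than the $n^{-1/2}$ sampling term in the learning bound of [BMS22]. The single-stage problem remains non-convex, and we do not claim to solve it efficiently. However, any solver can now be run, with any number of restarts, at no further privacy cost.

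Under pure privacy, one minimizer can be found more accurately than Corollary 3 suggests. We release $\hat f$ internally with an exponentially small $\delta$, minimize it, and round the minimizer into a small finite set. Mixing with the uniform distribution on that set then gives pure privacy, by a folklore argument (see [LWMW25]). Rounding by independent sampling would be too coarse. We use instead a form of iterated rounding, in the spirit of [Ban19], that causes no first-order change in the extreme eigenvalues.

**Lemma 4.** *Let $K\ge4$ be an integer, let $A_1,\dots,A_m\in\mathbb S_D$, and put $a=\max_i\|A_i\|_F$. Let $P$ be an orthogonal projection of rank at most $\sqrt K/2$. Given $q\in\Delta_m$, one can find in polynomial time $q'\in\Delta_m$, with fewer than $K$ coordinates outside $\frac1K\mathbb Z$, such that $E=\sum_i(q_i'-q_i)A_i$ satisfies $PEP=0$ and $\|E\|_F\le2a/\sqrt K$.*

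**Theorem 3.** *Assume $\varepsilon\ge\beta/m$, which can be arranged by decreasing $\beta$. There is a polynomial-time $(\varepsilon,0)$-private algorithm whose output $\hat q$ satisfies, with probability at least $1-\beta$,*
$$f(\hat q)\le s^*+\frac{C\,\zeta^{2/3}}{\max\{s^*,\zeta^{1/3}\}}.$$

Using Corollary 3 when $\tau\le\zeta^{2/3}$, and Theorem 3 otherwise, gives excess discrepancy $f(\hat q)-s^*\le Cs_0^2/\bar s$ for every $\delta\le\beta$. The proofs are in Appendix D.

## 7 Lower bounds

**Theorem 4.** *Let $\delta\le n^{-2}$ and $C/n\le s\le1/2$. Let $k$ be an integer with $C\le k\le\min\{d-1,\,m/10,\,n^2/4\}$, and put $\omega=\sqrt{\log(m/k)/k}$. There is a public sample of size $m$ for which every $(\varepsilon,\delta)$-private algorithm obeys the following.*

*(a) If it outputs $\hat f$ with $\sup_q|\hat f(q)-f(q)|\le\eta$, with probability at least $9/10$, for every $T$ with $s\le s^*\le2s$, then*
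$$\eta\ge\frac cs\,\min\{s,\nu(k)\}\,\min\{s,\omega\}.$$

*(b) If it outputs $\hat q$ with $f(\hat q)\le s^*+\eta$, with probability at least $9/10$, for every $T$ with $s^*=s$, then*
$$\eta\ge\frac cs\,\min\{s,\nu(k),\omega\}^2.$$

**Corollary 4.** *Let $n\ge C$, $d\ge n^2$, $m\ge n^3$, $0\le\delta\le n^{-2}$, $\beta=1/10$ and $s_0\le s\le1/2$. Over instances with $s\le s^*\le2s$, the optimal error is $\Theta(\alpha(s))$ for releasing $f$ and $\Theta(s_0^2/s)$ for minimizing $f$.*

The proofs are in Appendix E.

**Remark.** The sizes of $d$ and $m$ in Corollary 4 are chosen to cover all cases at once. For example, at constant $s$ and $\varepsilon$, with $m$ and $1/\delta$ polynomial in $n$, part (a) gives the bound $\Omega(\tau/s)$ already in dimension $O(\log n)$.

## 8 Conclusion

One noisy sketch determines the discrepancy of every reweighting of a public source, with an optimal error that improves as the domains move apart. The lower bounds concern worst-case public samples, and they concern the discrepancy itself rather than the target risk. We do not claim optimality when $s^*$ is much smaller than $s_0$. We also leave open whether the factor $J$ in Corollary 2 can be removed.

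## References

- [AN13] A. Andoni, H. L. Nguyen. Eigenvalues of a matrix in the streaming model. SODA, 2013.
- [Ban19] N. Bansal. On a generalization of iterated and randomized rounding. STOC, 2019.
- [BBP05] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab., 2005.
- [BCMM23] R. Bassily, C. Cortes, A. Mao, M. Mohri. Differentially private domain adaptation with theoretical guarantees. arXiv:2306.08838.
- [BGN11] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math., 2011.
- [BLM+24] A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, J. Tarnawski. Efficiently computing similarities to private datasets. arXiv:2403.08917.
- [BMS22] R. Bassily, M. Mohri, A. T. Suresh. Private domain adaptation from a public source. arXiv:2208.06135.
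- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- [CM14] C. Cortes, M. Mohri. Domain adaptation and sample bias correction theory and algorithm for regression. Theoret. Comput. Sci., 2014.
- [dN25] T. d'Orsi, G. Novikov. On purely private covariance estimation. arXiv:2510.26717.
- [dNM26] T. d'Orsi, G. Novikov, W. McKelvie. Settling pure differentially private covariance estimation. arXiv:2612.11336.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- [DTTZ14] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. STOC, 2014.
- [GKW23] X. Gu, G. Kamath, Z. S. Wu. Choosing public datasets for private machine learning via gradient subspace distance. arXiv:2303.01256.
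- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- [KY14] A. Knowles, J. Yin. The outliers of a deformed Wigner matrix. Ann. Probab., 2014.
- [LVS+21] T. Liu, G. Vietri, T. Steinke, J. Ullman, Z. S. Wu. Leveraging public data for practical private query release. ICML, 2021.
- [LWMW25] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. 2025.
- [MMR09] Y. Mansour, M. Mohri, A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. COLT, 2009.
- [Nad14] R. R. Nadakuditi. OptShrink. IEEE Trans. Inf. Theory, 2014.
- [Nik23] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. SODA, 2023.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
- [Sch06] G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. Adv. Math., 2006.
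- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.
- [SW23] W. Swartworth, D. P. Woodruff. Optimal eigenvalue approximation via sketching. arXiv:2304.09281.
- [Ver18] R. Vershynin. *High-Dimensional Probability*, first edition. 2018.

## A Noise distributions

**Proof of Lemma 1.** Suppose first that $D>\log(1/\delta)$. Take $N=\sigma(G+G^\top)/2$, where $G$ has independent standard Gaussian entries and $\sigma=4\sqrt{\log(1/\delta)}/(\varepsilon n)$. This is the Gaussian mechanism on $(\mathbb S_D,\|\cdot\|_F)$ for sensitivity $2/n$ [DR14]. Part 2 follows from the standard bound $\Pr[\|G\|>2\sqrt D+u]\le e^{-u^2/2}$.

Otherwise, let $N$ have density proportional to $\exp(-\varepsilon n\|N\|_{(1)}/2)$. Part 1 follows from the triangle inequality. The unordered eigenvalues of $\varepsilon nN/2$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum_i|\lambda_i|}$. Given $\lambda_2,\dots,\lambda_D$, the density of $\lambda_1$ at $x$ is therefore proportional to $e^{-|x|}\prod_{j\ge2}|x-\lambda_j|$.

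Put $a_j=\max\{D,|\lambda_j|\}$. The average of $\log|x-\lambda_j|$ over $x\in[-D,D]$ is at least $\log(a_j/6)$. Indeed, it is always at least its value $\log(D/e)$ at $\lambda_j=0$, and $|x-\lambda_j|\ge a_j/2$ when $|\lambda_j|>2D$. By Jensen's inequality, the normalizing constant is at least $2De^{-D}\prod_{j\ge 2}(a_j/6)$.

For $|x|\ge D$ we have $|x-\lambda_j|\le2a_j|x|/D$. The conditional density is thus at most $(12e|x|/D)^De^{-|x|}/(2D)$, which is at most $e^{-|x|/2}/(2D)$ for $|x|\ge CD$. Integrating and taking a union bound gives $\Pr[\|\varepsilon nN/2\|>CD]\le2e^{-CD/2}\le e^{-D}$. ∎

## B Sketched approximation

**Proof of Lemma 2.** The isometry condition gives
$$\|\Phi v\|\le\|v\|+t\gamma\qquad\text{for }v\in t\mathcal W.\tag{2}$$
Let $|v|_*=\max_{w\in\mathcal W}\langle w,v\rangle$. Both $M_0v=M_0^{1/2}(M_0^{1/2}v)$ and $\sum_iq_i\langle x_i,v\rangle x_i$ lie in $|v|_*\mathcal W$. Moreover $|v|_*\le\|v\|$, and $|\Phi^\top u|_*\le2\|u\|$ by (2). Hence
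$$Bv\in2\|v\|\,\mathcal W,\qquad B\Phi^\top u\in4\|u\|\,\mathcal W.\tag{3}$$
By (2) and (3),
$$\|\Phi B\Phi^\top\|\le\|B\Phi^\top\|+4\gamma=\|\Phi B\|+4\gamma\le\|B\|+6\gamma.$$

Now let $Bx=\lambda x$, with $\|x\|=1$ and $\lambda=\|B\|$. If $\lambda<8\gamma$, the first part gives $\lambda_{\max}(\Phi B\Phi^\top)\ge-14\gamma\ge\lambda-22\gamma$.

Assume $\lambda\ge8\gamma$, and put $E=\Phi^\top\Phi-I$. Polarization at the points $(v\pm v')/2$ gives
$$|v^\top Ev'|\le\gamma(\|v\|+\|v'\|+2\gamma)\qquad\text{for }v,v'\in\mathcal W.$$
With (3), this yields $\|BEB\|\le4\gamma(\lambda+2\gamma)\le5\gamma\lambda$. Since $x=Bx/\lambda$, we obtain $\|BEx\|\le5\gamma$ and $|x^\top Ex|\le5/8$. Thus $u=\Phi x$ has norm in $[1/2,3/2]$.

By (3), $BEx=B\Phi^\top u-Bx$ lies in $8\mathcal W$. So (2) gives
$$\|\Phi B\Phi^\top u-\lambda u\|=\|\Phi BEx\|\le13\gamma\le26\gamma\|u\|.$$
The symmetric matrix $\Phi B\Phi^\top$ therefore has an eigenvalue within $26\gamma$ of $\lambda$. ∎

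**Proof of Lemma 3.** We use the following result of Schechtman [Sch06], in the form of [Ver18, Theorem 11.1.5]. Let $G$ be a standard Gaussian matrix, $g$ a standard Gaussian vector, $\varphi$ a seminorm bounded by the Euclidean norm, and $\mathcal W$ a bounded set. Then
$$\mathbb E\sup_{v\in\mathcal W}|\varphi(Gv)-\mathbb E\varphi(Gv)|\le C\,\mathbb E\sup_{v\in\mathcal W}|\langle g,v\rangle|.$$

Take $G=\sqrt D\,\Pi$ and $\varphi(\cdot)=\|H^{1/2}\cdot\|$, for a fixed $0\preceq H\preceq I$. The supremum on the left is a 1-Lipschitz function of $G$. Also $\mathbb E\varphi(Gv)=\|v\|\,\mathbb E\|H^{1/2}g\|$, and the last expectation is within 1 of $\sqrt{\operatorname{Tr}H}$, because $\operatorname{Var}\|H^{1/2}g\|\le1$. By Gaussian concentration, with probability at least $1-e^{-u^2/2}$, all $v\in\mathcal W$ satisfy
$$\Big|\|H^{1/2}\Pi v\|-\sqrt{\operatorname{Tr}H/D}\,\|v\|\Big|\le\gamma_u:=\frac{C\sqrt{\log(2m)}+u}{\sqrt D}.$$
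The squares of the two terms then differ by at most $\gamma_u(2\|v\|+\gamma_u)$.

Apply this to the positive and negative parts of $H_j=(N/b)^j$, for every $j\ge0$, with $u^2=2\log(2^{j+3}/\beta)$. The total failure probability is at most $\beta/2$. Writing $\bar\gamma=\sqrt{\Gamma/D}$, we get, for all $j\ge0$ and $v\in\mathcal W$,
$$\Big|v^\top\Pi^\top H_j\Pi v-\frac{\operatorname{Tr}H_j}D\|v\|^2\Big|\le C(j+1)\,\bar\gamma\,(\|v\|+\bar\gamma).\tag{4}$$
The case $j=0$ is the claim for $\Pi$.

For $z\ge2b$ we have $h_\pm(z)\in[z-b,z+b]$. Hence $R_\pm(z)=\sum_jc_jH_j$, where $|c_j|=(h_\pm(z)/z)(b/z)^j\le\frac32\,2^{-j}$. Sum (4) with these coefficients and use $\operatorname{Tr}R_\pm(z)=D$. This gives the claim for all the maps $\Phi_\pm(z)$ at once. ∎

**Proof of Theorem 1.** Since $f$ and $\hat f$ take values in $[0,1]$, we may assume $D\ge C\Gamma$, so that Lemma 3 applies.

*Clipping.* Let $A_0=\Pi M_0\Pi^\top-A$. Then $\|A_0\|\le\frac1n\sum_j(\|\Pi\tilde x_j\|^2-1)_+$. Each summand is stochastically dominated by $|\chi_D^2/D-1|$, whose $L^p$ norm is at most $C\sqrt{p/D}$ for $1\le p\le D$. Minkowski's and Markov's inequalities with $p=\Gamma$ give $\|A_0\|\le C\sqrt{\Gamma/D}$, except with probability $e^{-\Gamma}\le\beta/2$. We work on this event and that of Lemma 3.

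*Estimating $h_\pm$.* Since $A\succeq0$, we have $\lambda_j(Y)\ge\lambda_j(N)$ for every $j$, and these differences sum to $\operatorname{Tr}A\le1$. Clipping to $[-b,b]$ does not increase them. For $z\ge2b$, it follows that $|1/\hat h_\pm(z)-1/h_\pm(z)|\le1/(D(z-b)^2)$. Therefore
$$|\hat h_\pm(z)-h_\pm(z)|\le\frac{(z+b)^2}{D(z-b)^2}\le\frac9D.\tag{5}$$

*Conjugation.* Fix $q$ and a sign. Let $B=\pm M(q)$ and $z=z_\pm(q)$, and abbreviate $h_\pm(z),R_\pm(z),\Phi_\pm(z)$ to $h,R,\Phi$. Then $\|R\|\le3$, and $\pm Y(q)=\Pi B\Pi^\top\mp A_0\pm N$. Hence
$$R^{1/2}\big(zI\mp Y(q)\big)R^{1/2}=hI-\Phi B\Phi^\top\pm R^{1/2}A_0R^{1/2}.$$

The left side is positive semidefinite, so $h\ge\lambda_{\max}(\Phi B\Phi^\top)-3\|A_0\|$. For a sign with $\lambda_{\max}(B)=f(q)$, Lemma 2 gives $h\ge f(q)-26\gamma-3\|A_0\|$.

For either sign, if $z>2b$, the left side is singular. Then
$$h\le\lambda_{\max}(\Phi B\Phi^\top)+3\|A_0\|\le f(q)+6\gamma+3\|A_0\|.$$
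If $z=2b$, then $h\le3b$. Together with (5), these bounds prove the theorem. ∎

## C Private release

**Proof of Theorem 2.** For every value of $\Pi$, changing one point changes $A$ by at most $2/n$ in nuclear norm. Privacy follows from Lemma 1.

We have $\kappa(s)\le(3C_0)^2(D+1)$. If $D<\Gamma$, then $\alpha(s)\ge c$ and the bounds are trivial. Otherwise $\|N\|\le b$, except with probability $e^{-D}\le\beta/2$. Condition on such an $N$, apply Theorem 1 with $\beta/2$, and use $\sqrt{\Gamma/D}\le C\alpha(s)$. ∎

**Proof of Corollary 1.** We may assume $s_0\le1$. The mismatch has sensitivity $1/n$, so $\tilde s=s^*+\mathrm{Lap}(2/(\varepsilon n))$ is $(\varepsilon/2,0)$-private. With probability $1-\beta/2$,
$$|\tilde s-s^*|\le r:=\frac{2\log(2/\beta)}{\varepsilon n}.$$
Since $\delta\le\beta$, we have $r\le3\min\{\zeta,\tau\}\le3s_0$. The level $s=\max\{s_0,\tilde s-r\}$ then satisfies $\bar s/7\le s\le\bar s$.

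Run Algorithm 1 at this level with privacy $(\varepsilon/2,\delta)$. By Theorem 2 with $\beta/2$, the uniform error is at most $C\alpha(\bar s)+(s-s^*)_+$. The last term vanishes if $s^*\ge s_0$. Otherwise it is at most $s_0=\alpha(\bar s)$. ∎

**Proof of Corollary 2.** Run Algorithm 1 at the levels $2^{-j}$, $0\le j<J$, each with privacy $(\varepsilon/J,\delta/J)$. Let $\alpha'(s)=\min\{\sqrt{\zeta'/s},\tau'/s\}$. With the constant of Theorem 2, define
$$U(q)=\min\Big\{1,\ \min_j\big(\hat f_j(q)+C\alpha'(2^{-j})\big)\Big\}.$$
By a union bound, all $J$ guarantees hold with probability at least $1-\beta$. Then $U\ge f$.

Moreover, $U(q)\le t+4C\alpha'(t)$ for every $t\ge\max\{f(q),1/n\}$. This is trivial for $t\ge1$, and otherwise some level lies in $[t/2,t]$. Taking $t=\max\{f(q),\sqrt{\tau'}\}$ and squaring gives the second inequality. Taking $t=\max\{f(q),\zeta'^{1/3}\}$ and raising to the power $3/2$ gives the third. ∎

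## D Private adaptation

**Proof of Corollary 3.** The two objectives differ uniformly by at most $C\Lambda^2\alpha(\bar s)$, which proves the first claim.

The functions $\hat h_\pm$ are increasing. So for $t<1$, the set $\{\hat f\le t\}$ is either empty or has the form $\{q\in\Delta_m:-z'I\preceq Y(q)\preceq zI\}$. For $t=1$ it is all of $\Delta_m$. Minimize $\|q\|^2$ over each of these sets, for $t=1/n,2/n,\dots,1$, by semidefinite programming, and keep the point with the best objective value. ∎

**Proof of Lemma 4.** Start from $q'=q$, and consider the potential
$$\Psi(q')=\Big\|\sum_i(q_i'-q_i)A_i\Big\|_F^2-2a^2\|q'-q\|^2.$$
Let $F$ be the set of coordinates of $q'$ outside $\frac1K\mathbb Z$, and suppose $|F|\ge K$.

The conditions $\sum_iv_i=0$ and $P(\sum_iv_iA_i)P=0$ impose at most $1+K/4\le|F|/2$ linear constraints on $v\in\mathbb R^F$. The positive semidefinite form $v\mapsto\|\sum_iv_iA_i\|_F^2$ has trace at most $a^2|F|$. So it is at most $2a^2$ at some unit vector $v$ satisfying the constraints.

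The potential is concave along $v$. Consider the segment obtained by moving from $q'$ along $\pm v$ until a coordinate in $F$ reaches $\frac1K\mathbb Z$. At one of its endpoints $\Psi$ is no larger than at $q'$, and we move there.

After at most $m$ steps, $|F|<K$ and $\Psi\le0$. Each coordinate has stayed in its original grid interval. Hence $q'\in\Delta_m$ and $\|q'-q\|^2\le\|q'-q\|_\infty\|q'-q\|_1\le2/K$. It follows that $\|E\|_F^2\le4a^2/K$. ∎

**Proof of Theorem 3.** We may assume that $\zeta$ is below a small constant. Let $K=\lceil\zeta^{-2/3}\rceil$. Let $\mathcal Q$ be the set of $q\in\Delta_m$ with at most $2K$ nonzero coordinates, all multiples of $K^{-2}$. Then
$$\log|\mathcal Q|\le\min\{2K,m\}\log\big(m(K^2+1)\big)\le CK\log(2m).$$
Choose $\delta=e^{-C_1K\Gamma}$, with $C_1$ a constant large enough that $\delta\le\varepsilon\beta/(2|\mathcal Q|)$. For this $\delta$, we have $\tau=\Theta(\zeta^{2/3})$ and $s_0=\Theta(\zeta^{1/3})$.

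The algorithm has four steps.

1. Run the algorithm of Corollary 1 with parameters $(\varepsilon,\delta,\beta/2)$, without publishing its output. Let $q$ minimize $\hat f$ to within $1/n$.
2. Let $P$ project onto eigenvectors of $Y(q)$ for the $\lfloor\sqrt K/2\rfloor$ eigenvalues of largest magnitude. Apply Lemma 4 with $A_i=(\Pi x_i)(\Pi x_i)^\top$ to obtain $q'$.
3. Round the coordinates of $q'$ outside $\frac1K\mathbb Z$ up or down to multiples of $K^{-2}$, preserving their sum. This gives $q''\in\mathcal Q$ with $\|q''-q'\|_1\le1/K$.
4. With probability $\beta/2$, output a uniform element of $\mathcal Q$. Otherwise output $q''$.

*Privacy.* The law $\pi_T$ of $q''$ is $(\varepsilon,\delta)$-private. Put $u=\beta/(2|\mathcal Q|)$, so that $\delta+u\le e^\varepsilon u$. For neighboring $T,T'$ and each $o\in\mathcal Q$,
$$(1-\beta/2)\pi_T(o)+u\le e^\varepsilon\big((1-\beta/2)\pi_{T'}(o)+u\big).$$

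*Accuracy.* The level is at least $s_0$ and $\zeta$ is small, so $D\ge C\Gamma$. The success event in the proof of Corollary 1 therefore includes $\|N\|\le b$ and $\|\Pi x_i\|\le2$ for all $i$, as well as $\bar s/21\le b\le1$.

On this event, $\|E\|\le8/\sqrt K$ and $\|Y(q)-N\|_{(1)}\le5$. By Weyl's inequality for singular values, $Y(q)$ has norm at most $b+10/\sqrt K$ on $\ker P$.

Let $z=z_\pm(q)\ge2b$, and suppose that $b\ge36/\sqrt K$. Write a unit vector as $v=v_1+v_2$ with $v_1=Pv$. Since $Y(q')=Y(q)-E$ and $PEP=0$,
$$\pm v^\top Y(q')v\le z\|v_1\|^2+\tfrac32b\|v_2\|^2+2\|E\|\|v_2\|\le z-\tfrac b2\|v_2\|^2+2\|E\|\|v_2\|\le z+\frac{2\|E\|^2}b.$$
If instead $b<36/\sqrt K$, then $\|E\|\le288/(Kb)$. In both cases, after step 3, $z_\pm(q'')\le z_\pm(q)+C/(Kb)$.

For $z\ge2b$ we have $0\le\hat h_\pm'(z)\le\hat h_\pm(z)/(z-b)\le3$. Hence $\hat f(q'')\le\hat f(q)+C/(K\bar s)$. By Corollary 1,
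$$f(q'')\le s^*+\frac{C\tau}{\bar s}+\frac C{K\bar s}\le s^*+\frac{C\zeta^{2/3}}{\bar s}.\qquad∎$$

## E Lower bounds

We reduce from private mean estimation. The next lemma is the fingerprinting bound of [BUV14, DSS+15], combined with the group-privacy argument of [SU16]. We include a proof to cover the whole range of $\delta$.

**Lemma 5.** *There is $c_1>0$ such that the following holds for $k,n\ge C$, $\delta\le n^{-2}$ and $1\le\ell\le\min\{n,c_1n\nu(k)\}$. No $(\varepsilon,\delta)$-private algorithm estimates the mean of every $u_1,\dots,u_\ell\in\{\pm k^{-1/2}\}^k$ to Euclidean error $1/20$ with probability at least $9/10$.*

**Proof.** Suppose that such an algorithm exists. Let $L=\min\{k,\log(1/\delta)\}$ and $r=\min\{\ell,\lceil\sqrt{k/L}/34\rceil\}$. Split the records into $r$ groups of size at most $g=\lceil\ell/r\rceil$.

Draw $\mu$ uniformly from $[-1,1]^k$. Given $\mu$, draw $X_1,\dots,X_r\in\{\pm1\}^k$ with independent entries and mean $\mu$. Set every record in group $j$ to $X_j/\sqrt k$.

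Let $\bar X$ be $\sqrt k$ times the mean of the records, so that $\mathbb E[\bar X\mid\mu]=\mu$. Let $W$ be $\sqrt k$ times the estimate, clipped to $[-1,1]^k$. Then $\mathbb E\|W-\bar X\|_1\le k/20+2k/10=k/4$.

Put $Z_j=\langle W,X_j-\mu\rangle\le2k$. Differentiating the likelihood gives
$$\sum_j\mathbb E[W_i(X_{ji}-\mu_i)\mid\mu]=(1-\mu_i^2)\,\partial_{\mu_i}\mathbb E[W_i\mid\mu].$$
Integrating by parts, $\sum_j\mathbb EZ_j=2\,\mathbb E\langle\mu,W\rangle\ge2(k/3-k/4)=k/6$. So some $j$ satisfies $\Pr[Z_j>k/(12r)]\ge1/(24r)$.

If group $j$ is replaced by fixed records, then $W$ is independent of $X_j$ given $\mu$. Hoeffding's inequality bounds the same probability by $e^{-k/(288r^2)}$. Group privacy therefore yields
$$1\le24\,e^{g\varepsilon}\big(re^{-k/(288r^2)}+rg\delta\big).$$

If $r\ge2$, then $r\le\sqrt{k/L}/17$, $L=\log(1/\delta)$ and $r\le n\le e^{L/2}$. So the first term in parentheses is at most $e^{-L/288}$, and this also holds for $r=1$. Next, $rg\delta\le2n\delta\le2e^{-L/2}$ and $g\varepsilon\le1+34c_1L$. Thus
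$$1\le72\exp(1+34c_1L-L/288).$$
This is false for $c_1=1/20000$, since $L\ge\min\{k,2\log n\}$ is large. ∎

**Proof of Theorem 4.** As in [dNM26], we encode a linear statistic in an off-diagonal block. The mismatch is placed in the adjacent diagonal entry. We work in $\mathbb R\oplus\mathbb R^k$, with first basis vector $e_0$.

*Public sample.* Let $j_0=\min\{k,\lfloor\log_5(m/(2k))\rfloor\}\ge1$. Split $\mathbb R^k$ into $J_0=\lceil k/j_0\rceil$ coordinate blocks of dimension at most $j_0$. Let $V$ consist of $0$ and a $1/2$-net, of size at most $5^{j_0}$, of the unit sphere of each block. Then $|V|\le m$. The public points are $x_i=(1,v_i)/2$, where $v_1,\dots,v_m$ list $V$ with repetitions.

Write $\theta_q=\sum_iq_iv_i$ and $\Sigma_q=\sum_iq_iv_iv_i^\top$. Put $\varrho=1/(2\sqrt{J_0})$, so that $\varrho\ge c\min\{1,\omega\}$ and $\varrho\ge1/n$.

The convex hull of each net contains the ball of radius $1/2$ in its block. So each block $\theta^{(j)}$ of a vector $\theta$ is a nonnegative combination of net points with total weight $2\|\theta^{(j)}\|$. If $\|\theta\|\le\varrho$, these weights sum to at most 1, and we put the remaining weight on $0$. The resulting $q(\theta)\in\Delta_m$ satisfies
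$$\theta_{q(\theta)}=\theta,\qquad\|\Sigma_{q(\theta)}\|\le2\|\theta\|,$$
where the second property holds because $\Sigma_{q(\theta)}$ is block diagonal.

*Private sample.* Let $a=\sqrt{1/4+s}$ and $p=\ell/n$. Given $u=(u_1,\dots,u_\ell)$ as in Lemma 5, with mean $\bar u$, take the points $(a,u_j/(4a))$ and $n-\ell$ copies of $(a,0)$. These lie in the unit ball, and neighboring inputs $u$ give neighboring samples. We have
$$M(q)=s\,e_0e_0^\top+H_u-G_q,\qquad H_u=\frac p4\begin{pmatrix}0&\bar u^\top\\\bar u&\Theta_u\end{pmatrix},\qquad G_q=\frac14\begin{pmatrix}0&\theta_q^\top\\\theta_q&\Sigma_q\end{pmatrix},$$
where $\Theta_u=\sum_ju_ju_j^\top/(4a^2\ell)$ satisfies $0\preceq\Theta_u\preceq I$. Thus $\|H_u\|\le p/2$ and $\|G_{q(\theta)}\|\le\|\theta\|$. The corner entry of $M(q)$ and the choice $q(0)$ show that $s\le s^*\le s+p/2$.

*Part (b).* Take $\ell=\lfloor n\min\{s,c_1\nu(k),\varrho\}\rfloor\ge1$. At $q(p\bar u)$, the matrix $M(q)$ is block diagonal, with blocks of norm $s$ and at most $p/2$. Hence $s^*=s$. For every $q$,
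$$f(q)^2\ge\|M(q)e_0\|^2=s^2+\|p\bar u-\theta_q\|^2/16.$$
If $\eta\le p^2/(19200s)$, then $f(\hat q)\le s+\eta$ implies $\|p\bar u-\theta_{\hat q}\|^2\le48s\eta\le p^2/400$. The estimator $\theta_{\hat q}/p$ would contradict Lemma 5. So $\eta>p^2/(19200s)$, which proves (b).

*Part (a).* Let $\psi(H)=\lambda_{\max}(e_0e_0^\top+H)$. For complex $H$ with $\|H\|<1/4$, the matrix $e_0e_0^\top+H$ has exactly one eigenvalue in the disc $|z-1|<1/2$. That eigenvalue is a bounded holomorphic extension of $\psi$. By Cauchy's estimates, the third derivative of $\psi$, as a trilinear form in the spectral norm, is bounded by an absolute constant on $\|H\|\le1/8$.

Second-order perturbation theory gives $\nabla^2\psi(0)[X,X']=2\langle Xe_0,X'e_0\rangle$ for symmetric $X,X'$ with zero corner entry. For such $X,X'$ and symmetric $H$ with $\|H\|\le1/8$, it follows that
$$\nabla^2\psi(H)[X,X']\ge2\langle Xe_0,X'e_0\rangle-C\|H\|\|X\|\|X'\|.\tag{6}$$

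For a small constant $c_2\le1/16$, take $\ell=\lfloor n\min\{c_2s,c_1\nu(k)\}\rfloor\ge1$ and $t=\min\{c_2s,\varrho\}$. Write $f_u$ for the function $f$ on input $u$.

Suppose that $\|\bar u-\bar u'\|>1/20$. Let $\theta=t(\bar u-\bar u')/\|\bar u-\bar u'\|$, $q_1=q(\theta)$ and $q_0=q(0)$. At these two points, $f_u(q)=s\,\psi((H_u-G_q)/s)$, and likewise for $u'$. The four arguments of $\psi$ span a parallelogram inside $\{\|H\|\le2c_2\}$. Integrating (6) over it, with $X=H_u-H_{u'}$ and $X'=G_{q_1}$, gives
$$f_{u'}(q_1)-f_{u'}(q_0)-f_u(q_1)+f_u(q_0)\ge\frac1s\Big(\frac p8\langle\bar u-\bar u',\theta\rangle-Cc_2\,pt\Big)\ge\frac{pt}{320s}.$$
Therefore $\sup_q|f_u(q)-f_{u'}(q)|\ge pt/(640s)$.

Suppose that $\eta<pt/(1280s)$. Given $\hat f$, choose $u'$ to minimize $\sup_q|\hat f(q)-f_{u'}(q)|$, and return $\bar u'$. Whenever $\hat f$ is $\eta$-accurate, this estimate is within $1/20$ of $\bar u$, contradicting Lemma 5. So $\eta\ge pt/(1280s)$, which proves (a). ∎

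**Proof of Corollary 4.** The upper bounds are Corollaries 1 and 3 and Theorem 3. The last applies because $s_0\le1/2$ forces $\varepsilon\ge1/n\ge1/m$.

For the lower bounds, note that $sn\ge s_0n\ge\sqrt n$. For $t\in[s_0,1/2]$, we have $\Gamma\le\kappa(t)\le n^2/4$. So $k=\lfloor\kappa(t)\rfloor$ is admissible in Theorem 4, with $\nu(k)\ge t/2$ and $\omega\ge c\,\alpha(t)$.

Part (a) with $t=s$ gives $\Omega(\alpha(s))$, since $\alpha(s)\le s$. Part (b) with $t=s_0$ gives $\Omega(s_0^2/s)$. ∎
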